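# The Exact Worst-Case Parameter Range of a Halanay-Type Event Trigger for Linear Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the event-triggering rule with an exponentially decaying threshold that Zhang proposed for linear systems with a bounded delay. Under the same matrix inequality, we enlarge the parameter ranges that give exponential stability and a positive minimum inter-event time. The new ranges are exact in the worst case over all systems satisfying that inequality. If the threshold decays faster than a critical rate, the inter-event times can become arbitrarily short, even for a scalar system with constant delay, and we find the worst-case exponent. Nevertheless, within the stable range, if the delay is constant and the state-dependent part of the threshold is nonzero, at most $\exp(O(\sqrt{T\ln T}))$ updates occur up to time $T$, whatever the decay rate of the threshold.

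## I. Introduction

Event-triggered control holds the input constant until a test on the state calls for a new sample [3]. State delays complicate such tests, because the current state can vanish while its history still drives the system. As a result, the standard state-dependent rule can generate infinitely many events in finite time [4], which is called *Zeno behavior*.

There are two common remedies. One imposes a waiting time, through sampling [5] or additional impulses [4]. The other adds a decaying exponential to the threshold [1], [6], [7]. In the second group, Zeno behavior is excluded for every decay rate in [1] and [7], but a positive minimum inter-event time is obtained only for slow decay. For fast decay, the estimates in those papers allow exponentially many updates. Recent dwell-time results for infinite-dimensional systems [8] require the free evolution of the sampled signal to be a closed linear system with a bounded generator, which is not the case for the current state of a delay equation.

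The closest result to ours is Theorem 1 of Zhang [1], which is based on a Halanay-type inequality [10]. Jonker and Zhang [2] corrected the proof of that inequality and left its statement unchanged. The theorem assumes a linear matrix inequality (LMI) with constants $b,h>0$ and a delay bounded by $r$. The threshold has a relative weight $\sigma$, an amplitude $\alpha$ and a decay rate $\beta$. If $\alpha+\sigma<h$, the theorem gives exponential stability without Zeno behavior. It gives a minimum inter-event time if also $\beta\le\lambda$, where
$$b+h-\sigma-\alpha=be^{\lambda r}+\lambda .$$

We keep the system, the LMI and the rule of [1]. Let $\lambda_*$ be the real root of
$$b+h-\sigma=be^{\lambda_* r}+\lambda_* , \tag{1}$$
so that $\lambda_*>\lambda$. Our contributions are the following.

1. All systems satisfying the LMI are exponentially stabilized if and only if $\sigma\le h$. There is no restriction on $\alpha,\beta>0$.
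2. For $\sigma\le h$, all of them have a positive minimum inter-event time if and only if $\beta\le\lambda_*$. For $\beta>\lambda_*$, the worst-case exponent at which inter-event times shrink is $(\beta-\lambda_*)/2$ if $\sigma>0$, and $\beta-\lambda_*$ if $\sigma=0$.
3. For $0<\sigma\le h$ and every $\beta>0$, the number of updates grows subexponentially if the delay is constant or, more generally, regular in the sense of Section II. This can fail for $\sigma=0$ and for general continuous delays.

Sufficiency in the first two items comes from refining the estimates of [1]. The main work lies in the necessity in item 2 and in item 3, for which we know of no earlier counterpart.

Section II states the problem and Section III contains two lemmas. Section IV proves the stabilization criterion and its optimality. Examples and conclusions follow in Sections V and VI.

*Notation.* $\mathbb N$ is the set of non-negative integers, and $\|\cdot\|$ is the Euclidean norm. For a scalar function $v$, we put $\|v_t\|_r=\sup_{-r\le s\le0}|v(t+s)|$. The integer and fractional parts of $a$ are $\lfloor a\rfloor$ and $\{a\}$. The letter $C$ denotes positive constants that may change from line to line.

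## II. Problem Formulation

Fix $r>0$ and consider
$$\dot x(t)=A_1x(t)+A_2x(t-\tau(t))+BK\hat x(t),\qquad x|_{[-r,0]}=\phi. \tag{2}$$
Here $x(t)\in\mathbb R^n$, the delay $\tau:[0,\infty)\to[0,r]$ is continuous, and $\phi\ne0$ is continuous. The held value is $\hat x(t)=x(t_k)$ on $[t_k,t_{k+1})$. Put $\epsilon=\hat x-x$ and $V=x^\top Px$, with $P$ symmetric positive definite. The rule of [1] is $t_0=0$ and
$$t_{k+1}=\inf\{t>t_k:\ 2x^\top PBK\epsilon\ge\sigma V+\zeta\},\qquad \zeta(t)=\alpha\|V_0\|_re^{-\beta t}, \tag{3}$$
where $\alpha,\beta>0$, $\sigma\ge0$ and $\inf\emptyset=\infty$. Since $\zeta>0$, the inter-event times $T_k=t_{k+1}-t_k$ are positive, and the solution is uniquely defined on $[0,\sup_kt_k)$. Let $N(T)$ be the number of events in $(0,T]$.

Given $b,h>0$, we call $(A_1,A_2,B,K,P)$ an *admissible system* if
$$\begin{bmatrix}(A_1+BK)^\top P+P(A_1+BK)+(b+h)P&PA_2\\A_2^\top P&-bP\end{bmatrix}<0. \tag{4}$$
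A congruence by $\operatorname{diag}(P^{-1},P^{-1})$ turns (4) into the LMI of [1], in the unknowns $P^{-1}$ and $KP^{-1}$.

We call $\tau$ *regular* if:

- it is infinitely differentiable, and each derivative grows at most polynomially;
- the number of solutions $t\in[0,T]$ of $t-\tau(t)=s$ is bounded by a polynomial in $T$, uniformly in $s$.

Constant delays are regular. Our aim is to determine what (3) guarantees for all admissible systems. Note that $\lambda_*$ has the sign of $h-\sigma$.

## III. Halanay-Type Inequality

The first lemma allows an overshoot, and in exchange the decay rate does not depend on $\alpha$. The term with $\nu$ is used only in Remark 3.

**Lemma 1.** *Let $v:[-r,T)\to[0,\infty)$ be continuous, and locally absolutely continuous on $[0,T)$. Suppose that almost everywhere*
$$\dot v(t)\le-av(t)+b\|v_t\|_r+\alpha\|v_0\|_re^{-\beta t}+\nu\sup_{0\le s\le t}e^{-\beta(t-s)}v(s),$$
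*where $b,\alpha,\nu\ge0$. If $0\le\eta\le\beta$ and $\Lambda=a-be^{\eta r}-\eta-\nu>0$, then*
$$v(t)\le\max\{1,\alpha/\Lambda\}\,\|v_0\|_re^{-\eta t},\qquad -r\le t<T.$$

*Proof.* Take $\Gamma>\max\{1,\alpha/\Lambda\}\|v_0\|_r$ and put $w=v-\Gamma e^{-\eta t}$. Then $w<0$ on $[-r,0]$. Suppose that $w$ has a first zero $t^*$. On $[0,t^*]$, the last three terms of the hypothesis sum to at most
$$(be^{\eta r}+\Lambda+\nu)\Gamma e^{-\eta t}=(a-\eta)\Gamma e^{-\eta t}.$$
Hence $\dot w\le-aw$ almost everywhere there. This gives $w(t^*)\le e^{-at^*}w(0)<0$, a contradiction. ∎

The second lemma describes the equation underlying our extremal examples. For $\mu\ge0$, put
$$d=be^{\mu r},\qquad g=de^{\mu r},\qquad c=\mu+g. \tag{5}$$

**Lemma 2.** *Let $\dot w(t)=-cw(t)+dw(t-r)$ for $t\ge0$, with a continuous non-negative initial function. There is $W\ge w(0)/(1+gr)$ such that, for $t\ge0$,*
$$0\le e^{\mu t}w(t)\le\|w_0\|_r,\qquad |e^{\mu t}w(t)-W|\le(1-e^{-gr})^{t/r}\|w_0\|_r.$$

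*Proof.* The function $y=e^{\mu t}w$ satisfies $\dot y=g(y(t-r)-y(t))$. For $t\in[0,r]$,
$$y(t)=e^{-gt}y(0)+\int_0^tge^{-g(t-s)}y(s-r)\,ds.$$
This is an average of initial values in which $y(0)$ has weight at least $e^{-gr}$. So the ranges of $y$ on the successive intervals $[(j-1)r,jr]$ are nested, and each is at most $1-e^{-gr}$ times as long as the preceding one. This gives a limit $W$ and both estimates. Finally, $y(t)+g\int_{t-r}^ty$ is constant, so $(1+gr)W\ge y(0)$. ∎

**Remark 1.** Both lemmas are of a known type. See [11] for inhomogeneous Halanay inequalities and [12] for asymptotics as in Lemma 2. For other triggering rules, the freedom to choose the threshold amplitude appears in [7] and [8].

## IV. Stabilization Criterion

Define
$$\omega_*=\begin{cases}\frac12\max\{\beta-\lambda_*,0\},&\sigma>0,\\[2pt] \max\{\beta-\lambda_*,0\},&\sigma=0.\end{cases}$$

### A. Stability, inter-event times and number of updates

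**Theorem 1.** *Consider an admissible system, and let $\alpha,\beta>0$ and $0\le\sigma\le h$.*

*(i) There are $\Gamma\ge1$ and $\eta>0$, with $\eta\ge\min\{\beta,\lambda_*\}$, such that $V(t)\le\Gamma\|V_0\|_re^{-\eta t}$ for all $t\ge0$.*

*(ii) There is $\Delta>0$ such that $T_k\ge\Delta e^{-\omega_*t_k}$ whenever $t_k<\infty$. In particular, there is no Zeno behavior, and $T_k\ge\Delta$ if $\beta\le\lambda_*$.*

*(iii) Let $\sigma>0$. If $\tau$ is regular, then for each $\varepsilon>0$ there is $C_\varepsilon$ with $N(T)\le C_\varepsilon e^{\varepsilon T}$. If $\tau$ is constant, then*
$$N(T)\le\exp\big(C\sqrt{T\ln T}\big),\qquad T\ge2.$$

*All constants are independent of $\phi$. Those in (i) and (ii) are also independent of $\tau$.*

*Proof.* By homogeneity we may assume $\|V_0\|_r=1$.

(i) Since (4) is strict, it holds with some $h'>h$ in place of $h$. Put $a=b+h'-\sigma$. Between events, (4) and (3) give
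$$\dot V\le-(b+h')V+bV(t-\tau(t))+2x^\top PBK\epsilon\le-aV+b\|V_t\|_r+\alpha e^{-\beta t}.$$
By (1), $a-be^{\lambda_*r}-\lambda_*=h'-h>0$. Choose $\lambda'>\lambda_*\ge0$ with $a-be^{\lambda'r}-\lambda'>0$, and put $\eta=\min\{\beta,\lambda'\}$. Lemma 1 with $\nu=0$ gives the estimate on $[-r,\sup_kt_k)$. Part (ii) will show that $\sup_kt_k=\infty$.

(ii) Write $x^k=x(t_k)$. For an event $t_{k+1}<\infty$, (3) implies
$$C\|x^{k+1}\|\,\|x^{k+1}-x^k\|\ge\sigma\|x^{k+1}\|^2+e^{-\beta t_{k+1}}. \tag{6}$$
In particular $x^{k+1}\neq0$. If $\sigma>0$, the arithmetic-geometric mean inequality yields
$$C\|x^{k+1}-x^k\|\ge e^{-\beta t_{k+1}/2}. \tag{7}$$
If $\sigma=0$, then (6) and (i) yield $C\|x^{k+1}-x^k\|\ge e^{-(\beta-\eta/2)t_{k+1}}$.

On the other hand, (2) and (i) give $\|x^{k+1}-x^k\|\le CT_ke^{-\eta t_k/2}$. So if $T_k\le1$, then $CT_k\ge e^{-(\beta-\eta)t_k/2}$ for $\sigma>0$, and $CT_k\ge e^{-(\beta-\eta)t_k}$ for $\sigma=0$. Since $\beta-\eta\le\max\{\beta-\lambda_*,0\}$, this proves (ii). It also gives
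$$N(T)\le Te^{\omega_*T}/\Delta. \tag{8}$$

(iii) Each event creates a corner in $x$, and the delay propagates these corners, so we cannot use smoothness of $x$ directly. We instead bound the number of small events by the number of larger ones.

*Step 1: levels.* Fix $T\ge2$ and an integer $p\ge1$. By (i), $\|x\|\le M$ for a constant $M\ge1$. Define the level of the event $t_k\in(0,T]$ as $L_k=\max\{\|x^{k-1}\|,\|x^k\|\}$. By (6), (7) and the triangle inequality, there is a constant $c_0\in(0,1]$ with
$$\|x^k-x^{k-1}\|\ge c_0L_k,\qquad L_k\ge c_0e^{-\beta T/2}. \tag{9}$$
Put $R=(2Me^{\beta T/2}/c_0)^{1/p}$ and $\delta_j=MR^{-j}$ for $0\le j\le p$. Let $N_j$ count the events in $(0,T]$ of level greater than $\delta_j$. Then $N_0=0$ and $N_p=N(T)$.

*Step 2: approximation.* Fix $j<p$. Let $u(t)=\hat x(t)$ if $\|\hat x(t)\|>\delta_j$, and $u(t)=0$ otherwise. Then $\|\hat x-u\|\le\delta_j$, and the set $S$ of jumps of $u$ in $(0,T]$ has at most $N_j$ elements. Define $y_0=x$ and
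$$\dot y_{i+1}(t)=A_1y_i(t)+A_2y_i(t-\tau(t))+BKu(t),\qquad y_{i+1}|_{[-r,0]}=\phi.$$
The differences $e_i=x-y_i$ vanish on $[-r,0]$ and satisfy $e_0=0$ and
$$\dot e_{i+1}=A_1e_i+A_2e_i(t-\tau(t))+BK(\hat x-u).$$
By induction, $\|e_i\|$ and $\|\dot e_i\|$ are at most $(CT)^i\delta_j$ on $[0,T]$. In particular, $\|y_i\|\le(CT)^{i+1}$.

Let $Z_0=\emptyset$ and
$$Z_{i+1}=S\cup Z_i\cup\{t\in[0,T]:t-\tau(t)\in Z_i\}.$$
By induction and the chain rule, $y_i$ is $i$ times continuously differentiable on $(ir,T)\setminus Z_i$. The same induction gives $H,H'\ge1$, independent of $j$ and $\phi$, with
$$\|\dot e_p\|\le H\delta_j,\qquad \|y_p^{(p)}\|\le H\ \text{ on }(pr,T)\setminus Z_p,\qquad \#Z_p\le H'N_j.$$
For a regular delay and fixed $p$, both $H$ and $H'$ can be taken polynomial in $T$. For a constant delay, each differentiation costs only a constant factor, and $Z_p\subset S+\{0,\tau,\dots,(p-1)\tau\}$. In that case we can take $H=(CT)^{p+1}$ and $H'=p$, with $C$ independent of $p$.

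Put $\ell=c_0/(8HR)$. Cut $(pr,T]$, if it is nonempty, at the points of $Z_p$ and of a grid of mesh $\ell$. This gives at most $H'N_j+T/\ell+1$ half-open cells. On a cell, let $q$ be the Taylor polynomial of $y_p$ of degree $p-1$ at the midpoint, plus the value of $e_p$ there. Since $R^{-p}\le\delta_{j+1}$, throughout the cell
$$\|x-q\|\le H\ell^p+H\delta_j\ell\le c_0\delta_{j+1}/4. \tag{10}$$

*Step 3: counting in a cell.* Let $A\ge\delta_{j+1}$. Suppose that $t_{k-1}$ and $t_k$ lie in the cell and that $A<L_k\le2A$. By (9) and (10), the vectors $q(t_{k-1})$ and $q(t_k)$ have norm at most $3A$ and are at least $c_0A/2$ apart. Hence, somewhere in $(t_{k-1},t_k)$, a nonconstant coordinate of $q$ takes a value in
$$\frac{c_0A}{4\sqrt n}\,\mathbb Z\cap[-3A,3A].$$
The size of this set is bounded independently of $A$, and a nonconstant coordinate takes each value fewer than $p$ times. So there are at most $Cp$ such events.

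The interval $(\delta_{j+1},M]$ is covered by $CT$ dyadic ranges $(A,2A]$. Allowing one more event for the first in the cell, each cell contains at most $CpT$ events of level greater than $\delta_{j+1}$.

*Step 4: iteration.* Summing over the cells gives
$$N_{j+1}\le N(pr)+CpT\,(H'N_j+THR).$$
Since $N_0=0$ and $R\le Ce^{\beta T/(2p)}$, it follows that
$$N(T)\le p\,(CpTH')^p\Big(N(pr)+TH\,e^{\beta T/(2p)}\Big). \tag{11}$$
By (8), $N(pr)\le e^{Cp}$. For a regular delay, fix $p>\beta/(2\varepsilon)$. The right side of (11) is then at most a polynomial in $T$ times $e^{\beta T/(2p)}$, as required. For a constant delay and $p\le T$, its logarithm is at most $C(p\ln T+T/p)$. Taking $p=\lceil\sqrt{T/\ln T}\,\rceil$ completes the proof. ∎

**Remark 2.** Theorem 1 contains Theorem 1 of [1]. For $\beta>\lambda$, the estimates in [1] give only $N(T)=O(e^{(\beta-\lambda)T})$. Obtaining subexponential growth from local polynomial approximation is an idea we take from Yomdin [13]. The induction over levels handles the corners that the events themselves produce.

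### B. Optimality

**Theorem 2.** *Fix $b,h,r,\alpha,\beta>0$ and $\sigma\ge0$. In each case below, there are an admissible scalar system and an initial function that have the stated property for the constant delay $\tau\equiv r$.*

*(a) If $\sigma>h$: $x(t)$ does not tend to zero.*

*(b) If $\sigma\le h$ and $\eta>\min\{\beta,\lambda_*\}$: $e^{\eta t}V(t)$ is unbounded.*

*(c) If $\sigma\le h$ and $0\le\omega<\omega_*$: there are infinitely many events, and*
$$\liminf_{k\to\infty}e^{\omega t_k}T_k=0.$$
*In addition, $e^{-\omega T}N(T)$ is unbounded if $\sigma=0$, and $\liminf_{T\to\infty}N(T)/T^2>0$ if $\sigma>0$.*

*Proof.* Take $B=P=1$, with $c,d$ as in (5). We use the two systems
$$\dot x=-cx+dx(t-r)-\kappa\hat x, \tag{12}$$
$$\dot x=-(c+1)x+dx(t-r)+\hat x. \tag{13}$$
By a Schur complement, (12) is admissible exactly when $b+h-2\kappa<2\mu+be^{2\mu r}$. This holds if $2\kappa\ge\sigma$ and $2\mu>\lambda_*$. System (13) is admissible exactly when $b+h<2\mu+be^{2\mu r}$.

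**Parts (a) and (b).** In (12), take $\kappa=\sigma/2$ and $\phi(s)=-s$. While $\hat x=0$, we have $2xPBK\epsilon=\sigma V$, so no event occurs. By Lemma 2, $e^{\mu t}x(t)$ has a positive limit, because $x$ is positive immediately after time zero. For (a) we have $\lambda_*<0$ and take $\mu=0$. For (b) with $\eta>\lambda_*$, take $\lambda_*<2\mu<\eta$.

For (b) with $\eta>\beta$, use an admissible system (13) with $\phi(s)=e^{-\mu s}$. The difference $y=x-e^{-\mu t}$ satisfies
$$\dot y=-(c+1)y+dy(t-r)+\hat x-e^{-\mu t}.$$
Induction over the events gives $x(t)\ge e^{-\mu t}$. Thus $\dot x\ge-(c+1)x+\hat x$, and so $x(t)\ge x(t_k)/(c+1)$ between $t_k$ and $t_{k+1}$. Since $x\to0$ by Theorem 1, there are infinitely many events. At each of them,
$$\zeta(t_{k+1})\le2x(t_k)x(t_{k+1})\le2(c+1)V(t_{k+1}),$$
which proves (b).

**Part (c) for $\sigma=0$.** We may assume $\omega>0$. Use the preceding solution of (13), with $\lambda_*<2\mu<\beta-\omega$. By (3),
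$$x(t_{i-1})-x(t_i)=\frac{\zeta(t_i)}{2x(t_i)}\le Ce^{-(\beta-\mu)t_i}.$$
If $N(T)=O(e^{\omega T})$, summing over $i>k$ gives $e^{-\mu t_k}\le x(t_k)\le Ce^{-(\beta-\mu-\omega)t_k}$. This is false for large $k$. Both claims follow, since a positive lower bound on $e^{\omega t_k}T_k$ would imply $N(T)=O(e^{\omega T})$.

**Part (c) for $\sigma>0$.** We construct a solution that repeatedly falls to zero and is pushed back up by its history. Each rebound causes a burst of events.

Choose $\mu$ with $\lambda_*/2<\mu<\beta/2-\omega$, and put $\gamma=\beta/(2\mu)>1$. For a parameter $\rho\ge2$, use (12) with
$$\kappa=\frac{\sigma\rho}{2(\rho-1)}\in(\sigma/2,\sigma].$$
Put
$$L=\ln\rho,\qquad \chi=\frac{\kappa}{c-d},\qquad \psi(s)=e^{-\mu s}-1\quad(-r\le s\le0).$$
Unless stated otherwise, constants below, including those in $O(1)$, are independent of $\rho$. Note that $\chi$ lies between two positive constants.

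The initial function will be $\phi=\max\{\psi,p\}$ with $0<p<\psi(-r)$, so $\|V_0\|_r=\psi(-r)^2$. Since $2\kappa-\sigma=2\kappa/\rho$, an event occurs when
$$G=x(x-\rho\hat x)-z^2$$
reaches zero. Here $z(t)=Ze^{-\beta t/2}$ and $Z=\psi(-r)\sqrt{\rho\alpha/(2\kappa)}$.

*Step 1: speed near zero.* We have $d\psi(-r)=c-d-\mu>0$. Put $v=\frac12\min\{\mu,d\psi(-r)\}$. By continuity, there is $\delta>0$ with $3\delta/v\le r$ and the following property. If $|x-\psi|\le\delta$ on $[-r,0]$, $0\le t\le3\delta/v$ and $|x(t)|\le\delta$, then
$$\dot x(t)\le-v\ \text{ when }\hat x=1/\chi,\qquad \dot x(t)\ge v\ \text{ when }|\hat x|\le\delta. \tag{14}$$

Call a time $\theta$ a *dip* if $x(\theta)=0$, the held value $p=\hat x(\theta)$ is positive, and
$$x(\theta+s)\ge0,\qquad \Big|\frac{x(\theta+s)}{\chi p}-\psi(s)\Big|\le\delta\qquad(-r\le s\le0).$$
Its *depth* is $y=\ln(\chi p/z(\theta))$. After a shift and a scaling, (14) shows that $\dot x(\theta)<0$.

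*Step 2: a long hold ends in a dip.* Suppose that $x(t')=\delta$ for some $t'\in[0,r]$, that the held value is $p>0$, and that
$$-\chi p\le x\le\psi(-r)+\delta\quad\text{on }[t'-r,t'].$$
Continue the solution with this held value. We claim that, if $p$ is below a suitable constant, the first zero $\theta>t'$ of $x$ is a dip, and
$$\theta=\mu^{-1}\ln(1/p)+O(1),\qquad 0\le x(t)\le C_1e^{-\mu t}\ \text{ on }[t',\theta], \tag{15}$$
with a constant $C_1\ge\delta e^{\mu r}$.

Indeed, $w=x+\chi p$ satisfies the hypotheses of Lemma 2 from time $t'$, and its limit $W$ lies between two positive constants. Thus $w\to0$, so $\theta$ exists and $w(\theta)=\chi p$. Since $\dot w\ge-cw$,
$$\theta-t'\ge c^{-1}\ln\frac{\delta}{\chi p}\to\infty\qquad(p\to0).$$
By Lemma 2, $w(\theta+s)=We^{-\mu(\theta+s-t')}(1+o(1))$ as $p\to0$, uniformly in $s\in[-r,0]$ and in the data. Hence $w(\theta+s)/w(\theta)\to e^{-\mu s}$ uniformly, and the claim follows.

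*Step 3: from one dip to the next.* We show that there are constants $F,E>0$ with the following property. Suppose a dip $\theta$ has depth $y=jL+f$, where $j\in\mathbb N$ and $F\le f\le L-F$. Then it is followed by exactly $j+2$ events and then by a dip $\theta'$ of depth $y'$, where
$$|\theta'-\theta-f/\mu|\le E,\qquad |y'-jL-\gamma f|\le E. \tag{16}$$
Moreover,
$$\text{the first two of these events lie in }(\theta,\ \theta+2e^{-y}/v]. \tag{17}$$

Shift time and scale $x$ and $z$ so that $\theta=0$ and $\hat x(0)=1/\chi$. Then $z_0:=z(0)=e^{-y}\le e^{-F}$, which is small when $F$ is large.

By (14), $x$ first decreases. During this time $G\ge\rho|x|/\chi-z_0^2$. So an event occurs at a value $x=-\xi$, where
$$0<\rho\xi\le\chi z_0^2\le z_0/4.$$
By (14) again, $x$ then increases at speed at least $v$ until it reaches $\delta$ at a time $t'\le3\delta/v$. Events on the way do not affect this, because every value they sample lies in $[-\delta,\delta]$.

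Let $p_0<p_1<\cdots$ be the values sampled during this rise. With $z$ evaluated at the respective event times,
$$p_0(p_0+\rho\xi)=z^2,\qquad p_{i+1}(p_{i+1}-\rho p_i)=z^2.$$
While $\hat x=-\xi$, we have $G<0$ for $x\in[-\xi,0]$ and $G>0$ at $x=z_0$. Hence $0<p_0<z_0$, and this event occurs by time $2z_0/v$. That proves (17). At this event $z^2\ge z_0^2/2$ if $F$ is large, and therefore $p_0\ge z_0/2$.

In the same way, while $\hat x=p_i$ and $x$ is rising, $G$ is negative up to $x=\rho p_i$ and reaches zero before $x=\rho p_i+z_0$. By induction, as long as $2z_0\rho^i<\delta$, the event with value $p_i$ occurs and
$$\tfrac12z_0\rho^i\le p_i\le z_0(1+\rho+\dots+\rho^i)\le2z_0\rho^i.$$
Since $z_0\rho^j=e^{-f}$, this applies to all $i\le j$ when $F$ is large. In particular,
$$\tfrac12e^{-f}\le p_j\le2e^{-f},\qquad \rho p_j\ge\tfrac12e^{F}>C_1.$$
No further event can occur while $0\le x\le C_1$. Also $\xi\le\chi z_0/2\le\chi p_j$, so Step 2 applies at $t'$ with held value $p_j$. It gives a dip at $\theta'=f/\mu+O(1)$, with no further event before it. The depth of this dip is
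$$y'=\ln(\chi p_j)+y+\beta\theta'/2=jL+\gamma f+O(1).$$
This proves (16).

At each of the $j+2$ events, the derivative of $G$ just before the update is
$$(2x-\rho\hat x)\dot x+\beta z^2>0. \tag{18}$$
Indeed, both factors of the product are negative at the first event and positive at the others.

*Step 4: the first dip.* Start from $\phi=\max\{\psi,p\}$ with $p$ small, and keep the held value $p$. By Steps 1 and 2 there is a dip at $\theta_0=\mu^{-1}\ln(1/p)+O(1)$, and $0\le x\le C_1e^{-\mu t}$ on $[0,\theta_0]$. Its depth is
$$y_0=U+O(1),\qquad U:=(\gamma-1)\ln(1/p)-\ln Z.$$
An event at a time $t\le\theta_0$ would require both $x\ge\rho p$ and $x\ge z$. These inequalities give $e^{\mu t}\le C_1/(\rho p)$ and $Z\le C_1e^{(\gamma-1)\mu t}$, and hence $U\ge(\gamma-1)L-O(1)$.

Now fix $a_0\in(0,\gamma-1)$, and let $U$ range within a fixed distance of $a_0L$. For large $L$ we have $Z\ge1$, the corresponding values of $p$ are as small as required, and no event precedes $\theta_0$. So $\theta_0$ is a dip of the actual closed loop.

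*Step 5: choice of the initial function.* By (16), the normalized depth $y/L$ approximately follows the map $a\mapsto\lfloor a\rfloor+\gamma\{a\}$. Modulo one, this is Rényi's expanding map [14]. We follow one of its periodic orbits by the usual nested-interval argument.

Choose an integer $J\ge1$ so large that $a_0=1/(\gamma^J-1)<\gamma-1$, and put $a_{i+1}=\lfloor a_i\rfloor+\gamma\{a_i\}$. Since $\gamma^Ja_0=1+a_0<\gamma$, we have $a_i=\gamma^ia_0\in(0,1)$ for $i<J$, and
$$a_{i+J}=a_i+1\qquad(i\in\mathbb N).$$
The fractional parts $\{a_i\}$ therefore form a finite subset of $(0,1)$. Put $D=E/(\gamma-1)$. For large $L$, Step 3 applies with $j=\lfloor a_i\rfloor$ to every dip whose depth is within $D$ of $a_iL$. It gives
$$\big|(y'-a_{i+1}L)-\gamma(y-a_iL)\big|\le E. \tag{19}$$

We construct nested compact intervals $I_i$ of values of $p$ with two properties. On $I_i$ the successive dips $\theta_0,\dots,\theta_i$ exist, and $y_i-a_iL$ maps $I_i$ continuously onto $[-D,D]$. We use the fact that a continuous function on a compact interval whose image contains $[-D,D]$ maps some compact subinterval onto $[-D,D]$.

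Step 4 provides $I_0$, because $\theta_0$ is a simple first zero and so depends continuously on $p$. Given $I_i$, Step 3 provides $\theta_{i+1}$ for every $p\in I_i$, preceded by a number of events that does not depend on $p$. Each event is a first zero of $G$ and is simple by (18). Each dip is the first zero of $x$ after the last event and is also simple. Continuous dependence for (12), applied one interval at a time, shows that all these times, and $y_{i+1}$, are continuous in $p$. By (19) and $\gamma D-E=D$, the image of $y_{i+1}-a_{i+1}L$ contains $[-D,D]$. This gives $I_{i+1}$.

Take $p\in\bigcap_iI_i$. Then $|y_i-a_iL|\le D$ for all $i$, so $y_i/i\to L/J$. The numbers $\{a_i\}=(a_{i+1}-a_i)/(\gamma-1)$ sum to $1/(\gamma-1)$ over a period. Since $J$ does not depend on $L$, (16) gives
$$\theta_{i+J}-\theta_i=\frac{L}{(\gamma-1)\mu}+O(1)=\frac{L}{\beta/2-\mu}+O(1).$$
As $\omega<\beta/2-\mu$, we can fix $L$ so large that $\liminf_iy_i/\theta_i>\omega$. By (17), $e^{\omega t_k}T_k\to0$ along the first events after the dips.

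Finally, $\theta_i$ grows linearly in $i$ for this fixed $L$, and $N(\theta_i)\ge\sum_{l<i}\lfloor l/J\rfloor$. Hence $\liminf_{T\to\infty} N(T)/T^2>0$. ∎

Theorems 1 and 2 together prove the equivalences and the exponents stated in Section I. These are worst-case statements, and an individual system may tolerate larger values of $\sigma$ or $\beta$.

**Remark 3.** The obstruction in Theorem 2(c) disappears if the threshold may remember the state. Let $\sigma\le h$, and replace $\zeta$ in (3) by
$$\tilde\zeta(t)=\zeta(t)+\nu\sup_{0\le s\le t}e^{-\beta(t-s)}V(s),\qquad 0<\nu<a-be^{\eta r}-\eta,$$
with $a,\eta$ from the proof of Theorem 1(i). By Lemma 1, that part remains true. If $T_k\le1$, then $V\le C\tilde\zeta(t_{k+1})$ on $[t_k-r,t_{k+1}]$. The event condition and (2) then give $\tilde\zeta(t_{k+1})\le CT_k\tilde\zeta(t_{k+1})$. So there is a minimum inter-event time for every $\beta>0$. Thresholds with memory are used in [9], and a supremum of this form is applied to an observer residual in [8].

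For the original rule (3), the results give the following procedure.

**Event-triggered control algorithm.**

I. Choose $b,h>0$ and solve (4) in its LMI form for $K$ and $P$.

II. Choose any $\alpha>0$ and $\sigma\in[0,h)$, and compute $\lambda_*$ from (1).

III. Set $\beta=\lambda_*$. No larger $\beta$ improves the worst-case decay rate, and every larger $\beta$ loses the minimum inter-event time for some admissible system.

## V. Examples

**Example 1.** The second example of [1] is an admissible planar system with $b=1.1$, $h=0.21$, $r=3$, $\alpha=\sigma=0.1$ and $\tau(t)=2-\sin(t^2)$. The result of [1] gives a minimum inter-event time for $\beta\le\lambda\approx0.0023$. Theorem 1 gives one for $\beta\le\lambda_*\approx0.025$ and every $\alpha>0$.

The simulations in [1] use $\beta=1$, for which the estimates there give $N(T)=O(e^{0.998T})$. The derivatives of $\tau$ grow polynomially, and the derivative $1+2t\cos(t^2)$ of $t-\tau(t)$ has $O(T^2)$ zeros in $[0,T]$. Hence $\tau$ is regular, and Theorem 1 gives $N(T)=O(e^{\varepsilon T})$ for every $\varepsilon>0$.

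**Example 2.** Theorem 1(iii) does not extend to all continuous delays. Let $0<\sigma\le h$ and $P=1$, and consider
$$\dot x=-cx+x(t-\tau(t))-\sigma\hat x,$$
with $c>0$ large enough for (4). The event condition is $x(x-2\hat x)\ge\zeta/\sigma$.

Fix $\vartheta\in(0,1/2]$ with $4\vartheta(c+\sigma)\le1$ and $50\vartheta\le r$. Let $S_j=[jr/2,(j+1)r/2]$. Choose $\phi$ with $\phi(0)=0$ and $|\phi|\le1$ that takes both values $\pm1$ in $S_{-1}$. Let $z_j$ be the value of $\sqrt{\zeta/\sigma}$ at the midpoint of $S_j$, and take $\beta$ so large that $3z_j\le\vartheta^{2j+2}$ for all $j\ge0$.

We define $\tau$ inductively. Suppose that $x$ takes both values $\pm\vartheta^j$ in $S_{j-1}$, and that $|x|,|\hat x|\le\vartheta^{j+1}$ at the start of $S_j$. By holding $t-\tau(t)$ at one of those two points, we can move $x$ in either direction at speed at least $\vartheta^j/2$, as long as $|x|,|\hat x|\le2\vartheta^{j+1}$. We switch between the points continuously, and so quickly that the switches use an arbitrarily small amount of time and displacement. We also let $t-\tau(t)$ start at the left endpoint of $S_{j-1}$, stay in $S_{j-1}$, and finish at its right endpoint. Then $\tau$ is continuous with values in $[0,r]$.

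Steer $x$ to $\vartheta^{j+1}$, then to $-\vartheta^{j+1}$, and then to $2z_j$. Apart from the switches, this takes at most $12\vartheta<r/4$. For the rest of $S_j$, move $x$ back and forth between $\pm2z_j$. Each round trip takes at most $18z_j/\vartheta^j\le6\vartheta^{j+2}$.

Every round trip in the second half of $S_j$ contains an event, because $x\hat x\le0$ would otherwise hold at one of the two extremes, where $x^2>\zeta/\sigma$. So $S_j$ contains at least $\vartheta^{-j}$ events. At its end $|x|,|\hat x|\le3z_j\le\vartheta^{j+2}$, which closes the induction. Thus $N(T)$ grows exponentially.

## VI. Conclusions

For the rule of [1], we have found the exact parameter ranges in which the LMI guarantees exponential stability and a positive minimum inter-event time, and the worst-case exponent of the inter-event times beyond the critical rate. For $0<\sigma\le h$ and regular delays, the number of updates remains subexponential beyond that rate. Its exact order is left open. For constant delays and $\beta>\lambda_*$, the worst case lies between order $T^2$ and $\exp(O(\sqrt{T\ln T}))$.
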